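# Sharp efficiency bounds for kernel quantile estimators near the upper boundary under right censoring

Claude

*Autonomous unpublished manuscript*

---

Beta kernels have been proposed for smoothing the product-limit quantile function because they put no weight outside the unit interval. We bound the efficiency of smoothing at levels $p\to1$ where the expected number at risk tends to infinity. The lifetimes satisfy a von Mises condition with index $\gamma$, and the censoring survival function is comparable to the power $\theta$ of the lifetime survival function. For $\gamma<1$, the beta kernel estimator has asymptotic efficiency at most 1 with any nonrandom bandwidth and at most 2 with any data-driven bandwidth. Under proportional hazards censoring with $|\gamma|<(1+\theta)/2$, we find the exact maximal efficiency of nonrandom probability kernels. It is $e/2$ for exponential-type tails. For quantile functions with a bounded second derivative and a slope bounded away from zero, we obtain the minimax rate at every level in $[1/2,1]$. In this class there is a range of levels where the bound 2 is attained while other estimators have unbounded efficiency.

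---

KEY WORDS: Beta kernel; Intermediate quantile; Censoring; Relative efficiency; Minimax rate; Bandwidth

## 1 INTRODUCTION

Let $Q$ be the quantile function of a lifetime distribution and let $\hat Q_n$ be its product-limit (PL) estimator from $n$ right-censored observations. Park (2006), using the kernels of Chen (1999), introduced
$$\mathrm{BQ}_b(p)=\int_0^1\hat Q_n(u)\,K_\beta\big(u;\,p/b+1,\,(1-p)/b+1\big)\,du,$$
where $K_\beta$ is the beta density. He proved asymptotic normality at a fixed level, reported large simulated gains near the boundaries, and asked how an optimal bandwidth $b$ could be found.

At a fixed level, the known gain from smoothing is of second order. It was studied by Falk (1984) and Sheather and Marron (1990) for complete data. Padgett (1986) introduced kernel quantile estimators for censored data, and Ghorai (1991) and Xiang (1995) obtained deficiency results in that setting. Jacobsen and Neumeyer (2026) considered boundary effects in estimating the quantile density.

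Near a boundary, the shape of the tail carries further information. Weissman (1978) and Boos (1984) used it to estimate large quantiles, and Einmahl *et al.* (2008) did so under censoring. Woodroofe (1972) and Hall (1982) studied the estimation of an endpoint. To our knowledge, the greatest efficiency available there from bandwidth selection, or from nonnegative weights, has not been determined.

In this paper, we give bounds for three classes of estimators, under the conditions of Section 2. Section 3 shows that, for $\gamma<1$, no bandwidth rule gives $\mathrm{BQ}_b$ an asymptotic efficiency above 2, even if the rule knows the true distribution. Section 4 finds the best nonrandom probability kernel under proportional hazards censoring, which includes complete data, when $|\gamma|<(1+\theta)/2$. Section 5 gives the minimax rate over all estimators when $Q$ is smooth on $[0,1]$. For $\theta<1$ this rate is attained by deleting the two terms "$+1$" from the kernel above.

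## 2 THE PRODUCT-LIMIT QUANTILE NEAR THE BOUNDARY

In this section, we state the conditions and approximate the PL quantile. We observe $X_i=\min(T_i,U_i)$ and $\Delta_i=1\{T_i\le U_i\}$, where the lifetimes $T_i\sim F$ and censoring times $U_i\sim H$ are all independent. Throughout, $Q$ is continuous and strictly increasing on $[0,1)$ with $Q(0)\ge0$, and $H$ is continuous. We allow $U_i=\infty$. As in Park (2006), the PL distribution function equals one from $X_{(n)}$ onward. We put $\hat Q_n(0)=\hat Q_n(0+)$.

We index levels by their distance $t$ from one and write
$$q(t)=-Q(1-t),\qquad \hat q(t)=-\hat Q_n(1-t),\qquad g(t)=1-H(Q(1-t)).$$
Fix $\theta\ge0$ and $A\ge2$, and put $\alpha=1+\theta$, $k_t=nt^\alpha$ and $\delta=n^{-1/\alpha}$. The conditions are as follows.

**(C)** $g(1)=1$, and $A^{-1}t^\theta\le g(t)\le At^\theta$ for $0<t\le1$.

**(Q)** On some interval $(u_0,1)$, $Q$ is twice continuously differentiable with $Q'>0$, and $(1-u)Q''(u)/Q'(u)\to1+\gamma$ as $u\to1$.

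**(L)** $p=1-d$, where $d=d_n\to0$ and $k=k_d\to\infty$.

The case $g(t)=t^\theta$ is the proportional hazards model of Koziol and Green (1976). Condition (Q) holds with $\gamma=0$ for exponential, Weibull, gamma and lognormal lifetimes. Under (C), the expected number at risk at $Q(p)$ is of order $k$.

Let $V_i=1-F(X_i)$ and $D(t)=1-F(\hat Q_n(1-t))$. Then $D$ is nondecreasing, $D(0)=\min V_i$ and $\hat q=q\circ D$.

On the time scale $x=-\log(1-F)$, the lifetimes have hazard one and the probability of being at risk is $\pi(x)=e^{-x}g(e^{-x})$. Let $N$ count the observed deaths, let $Y$ count those at risk, and let $M=N-\int Y\,dx$ be the usual martingale. Define $Z(t)=\int_0^{-\log t}dM/(n\pi)$. Then
$$\operatorname{Cov}\{Z(t),Z(t')\}=\frac1n\int_{t\vee t'}^1\frac{du}{u^2g(u)}\le \frac{C}{k_{t\vee t'}},\tag{1}$$
and the reverse inequality holds with another constant if $t\vee t'\le1/2$. The variable $Z(t)$ is a sum of iid centered terms bounded by $C/k_t$. Hence $\|Z(t)\|_4\le Ck_t^{-1/2}$ for $t\ge\delta$, and under (L) the standardized $Z(d)$ is asymptotically normal.

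Put $s(t)=tq'(t)$ and $v_n^2=s(d)^2\operatorname{Var}Z(d)$. This is $\sigma^2(p)/n$ in the notation of Park (2006). The efficiency of an estimator $\tilde Q$ is defined by
$$\operatorname{eff}(\tilde Q)=v_n^2\big/E\{\tilde Q-Q(p)\}^2 .$$
When $2\gamma<\alpha$, Lemma 2 below gives $\operatorname{eff}(\hat Q_n(p))\to1$. The efficiency is then asymptotically the ratio of mean square errors that Park simulated.

The first lemma is of a familiar type; compare Gill (1983) and Csörgő (1996).

**Lemma 1.** *Assume (C), and let $\delta\le t\le1$ and $0\le\rho\le1$. With constants depending only on $\theta$, $A$ and $r$:*

*(a) $\|D(t)/t-1\|_r\le Ck_t^{-1/3}$ for every $r\ge1$.*

*(b) With the supremum over $u\le1$ such that $|\log(u/t)|\le\rho$,*
$$\big\|\sup_u|D(u)/u-1-Z(t)|\,\big\|_2\le Ck_t^{-1/2}\big(\rho^{1/2}+k_t^{-1/6}\big).$$

*(c) $E\{t/D(t)\}^r+E\{\delta/D(0)\}^r\le C$ for $0<r<\alpha$.*

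*Proof.* Put $y=-\log t$ and $L(x)=\int_0^x1\{Y\ge n\pi/2\}\,dM/Y$. Let $G_t$ be the event that $Y\ge n\pi/2$ and $|L|\le k_t^{-1/3}$ throughout $[0,y+2]$.

The process $Y(x+)/\{n\pi(x)\}$ is a martingale. The quadratic variation of $L$ at $y+2$ is at most $\sum_{j\ge ck_t}j^{-2}\le C/k_t$. The Doob and Burkholder inequalities therefore give $P(G_t^c)\le C_rk_t^{-r}$ for every $r$.

Suppose that $k_t$ exceeds a large constant. On $G_t$, minus the logarithm of the PL survival function equals $x+L(x)+O(1/k_t)$ on $[0,y+2]$, and its jumps there are $O(1/k_t)$. It crosses the level $-\log u$ at $\tau=-\log D(u)$. For all $u$ in (b), it follows that
$$|\tau-y|\le\rho+2k_t^{-1/3},\qquad D(u)/u-1=L(\tau)+O(k_t^{-2/3}).$$
Since $d\langle L\rangle\le C\,dx/k_t$ on this interval, Doob's inequality gives
$$\big\|\sup_{|x-y|\le z}|L(x)-L(y)|\,\big\|_2\le C(z/k_t)^{1/2},\qquad z\le2.$$
Also, since $\operatorname{Var}Y\le n\pi$,
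$$E\{L(y)-Z(t)\}^2=\int_0^yE\Big[\Big(\frac{1\{Y\ge n\pi/2\}}{Y}-\frac1{n\pi}\Big)^2Y\Big]dx\le\int_0^y\frac{4\,dx}{(n\pi)^2}\le \frac{C}{k_t^{2}}.$$
This proves (a) and (b) on $G_t$.

For large $z$ with $zt\le1$, we have $D(zt)\le2zt$ on $G_{zt}$. Thus $P\{D(et\wedge1)>2zt\}\le C_rz^{-r}$, a bound that is trivial if $zt>1$. All moments of $D(et\wedge1)/t$ are therefore bounded. This settles (a) and (b) for bounded $k_t$, and makes the contribution of $G_t^c$ negligible by Hölder's inequality.

Finally, $P\{D(0)\le z\delta\}\le Az^\alpha$ bounds the second term in (c). We always have $t/D(t)\le k_t^{1/\alpha}\delta/D(0)$, and $t/D(t)\le2$ on $G_t$ for large $k_t$. Hölder's inequality then bounds the first term. □

Summing (b) over the points $e^jt$ gives $\|\sup_{u\ge t}|D(u)/u-1|\,\|_2\le Ck_t^{-1/2}$. Together with (c) and monotonicity, this yields
$$\sup_{0\le u\le1}\big|\log\{D(u)/(u\vee\delta)\}\big|=O_p(1).\tag{2}$$

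Under (Q), $s$ is regularly varying at zero with index $-\gamma$. Potter's bounds state that, for each $\epsilon>0$, the ratio $x^\gamma s(tx)/s(t)$ and its reciprocal are at most $2\max(x^\epsilon,x^{-\epsilon})$ when $t$ and $tx$ are small (de Haan and Ferreira, 2006, Proposition B.1.9). Define
$$\varphi_t(x)=\frac{q(tx)-q(t)}{s(t)},\qquad \varphi(x)=\frac{1-x^{-\gamma}}{\gamma},$$
with $\varphi(x)=\log x$ if $\gamma=0$. As $t\to0$, $\varphi_t$ and its first two derivatives converge to those of $\varphi$, locally uniformly on $(0,\infty)$.

Let $\kappa>\max(\gamma,0)$. Integrating Potter's bounds, and using that $q$ is bounded away from the origin, we find $\ell\ge2$ such that for small $t$,
$$|\varphi_t(x)|\le C(x^{-\kappa}+x^\ell),\qquad 0<x\le1/t.\tag{3}$$

**Lemma 2.** *Assume (C), (Q) and $2\gamma<\alpha$. There is $t_0>0$ such that, for large $n$,*
$$\|\hat q(t)-q(t)-s(t)Z(t)\|_2\le Cs(t)k_t^{-2/3}\quad(\delta\le t\le t_0),$$
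$$\|\hat q(t)-q(\delta)\|_2\le Cs(\delta)\quad(0\le t\le\delta).$$

*Proof.* Take $\kappa<\alpha/2$. Taylor's formula on $[1/2,2]$ and (3) elsewhere give
$$|\varphi_t(x)-(x-1)|\le C(x-1)^2(x^{-\kappa}+x^\ell).$$
Substitute $x=D(t)/t$ and apply Lemma 1 with Hölder's inequality. For the second bound, apply (3) to $\varphi_\delta(D(t)/\delta)$ and use $D(0)\le D(t)\le D(\delta)$. □

For a probability measure $K$ on $[0,1]$, put $\mathrm{KQ}=\int\hat Q_n(1-t)K(dt)$, and let $\mu$ be the law of $t/d$ under $K$. Then
$$\frac{Q(p)-\mathrm{KQ}}{s(d)}=\int\Phi_n\,d\mu,\qquad \Phi_n(x)=\varphi_d\{D(dx)/d\}.\tag{4}$$
The function $\Phi_n$ is nondecreasing. Under (C), (Q) and (L), it tends to $\varphi$ in probability, locally uniformly on $(0,\infty)$. By (2) and (3),
$$|\Phi_n(x)|\le B_n\{(x\vee\delta/d)^{-\kappa}+x^\ell\}\ \text{ for all }x,\qquad B_n=O_p(1).\tag{5}$$

## 3 THE BETA KERNEL WITH AN ARBITRARY BANDWIDTH

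In this section, we treat all bandwidths at once. Write $\lambda=b/d$ and $\mathcal E(b)=\{Q(p)-\mathrm{BQ}_b(p)\}/s(d)$.

**Theorem 3.** *Assume (C), (Q) and (L), with $\gamma<1$.*

*(a) For every sequence $\epsilon_n\downarrow0$,*
$$\sup_{0<\lambda\le\epsilon_n}\frac{|\mathcal E(b)-Z(d)-(1-\gamma)\lambda/2|}{k^{-1/2}+\lambda}=o_p(1).$$

*(b) For every $\epsilon>0$ there is $c>0$ such that $P\{\inf_{\lambda\ge\epsilon}\mathcal E(b)\ge c\}\to1$.*

*Proof.* Let $\zeta=\xi/d$, where $\xi$ has the beta distribution with parameters $d/b+1$ and $(1-d)/b+1$. Expectations involving $\zeta$ are taken with the data held fixed, so $\mathcal E(b)=E\Phi_n(\zeta)$. With $m=(d+b)/(1+2b)$,
$$E\zeta=\frac md,\qquad \operatorname{Var}\zeta=\frac{m(1-m)b}{(1+3b)d^2},\qquad E\zeta^{-1}=1+b.$$
The density of $\zeta$ is log-concave. It is therefore bounded by $(\operatorname{Var}\zeta)^{-1/2}$, and $\|\zeta-1\|_r\le C_r\|\zeta-1\|_2$ (Lovász and Vempala, 2007, Section 5). Take $\kappa<1$ in (3) and (5).

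(a) Uniformly in $\lambda\le\epsilon_n$, both $E(\zeta-1)$ and $E(\zeta-1)^2$ equal $\lambda\{1+o(1)\}$. Fix $\rho\in(0,1)$ and put $I=[e^{-\rho},e^\rho]$. Then $P(\zeta\notin I)=O(\lambda^r)$ for every $r$, and Hölder's inequality gives
$$E(\zeta^{-\kappa}+\zeta^\ell;\ \zeta\notin I)=O(\lambda^2).$$
Values outside $I$ thus contribute $O_p(\lambda^2)$, uniformly, to $E\Phi_n(\zeta)$ and $E\varphi_d(\zeta)$. Taylor's formula on $I$ gives
$$E\varphi_d(\zeta)=\lambda\{1-(1+\gamma)/2+O(\rho)+o(1)\}.$$
By the mean value theorem and Lemma 1(b),
$$\sup_I|\Phi_n-\varphi_d-Z(d)|=k^{-1/2}\{\rho^{1/2}O_p(1)+o_p(1)\},$$
where the $O_p(1)$ bound does not depend on $\rho$. Let $n\to\infty$ and then $\rho\to0$.

(b) Since $\gamma<1$, $\varphi$ is a strictly convex function of $1/x$, and $\varphi(x_1)=1$ for some finite $x_1$. Hence
$$\varphi(x\wedge x_1)>1-1/x\qquad(x\ne1).\tag{6}$$
For $d\le1/2$ we have $\operatorname{Var}\zeta\ge\lambda/\{2(1+3\lambda d)\}$. The densities of $\zeta$ are therefore uniformly bounded over $\lambda\ge\epsilon$. Monotonicity, (5) and the convergence of $\Phi_n$ give, uniformly in these $\lambda$,
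$$\mathcal E(b)\ge E\Phi_n(\zeta\wedge x_1)=E\varphi(\zeta\wedge x_1)+o_p(1).$$

It suffices to show that the last expectation has a positive limit along any subsequence with $\lambda\to\lambda_0\in[\epsilon,\infty]$. If $\lambda_0=\infty$, the density of $\zeta$ tends uniformly to zero, and the limit is one. Otherwise $\zeta$ converges in distribution to a gamma variable $\zeta_0$ with shape $1+1/\lambda_0$ and scale $\lambda_0$. The density bound gives convergence of the expectation. Since $E\zeta_0^{-1}=1$, the limit is positive by (6). □

**Corollary 4.** *Under the conditions of Theorem 3, $\limsup\operatorname{eff}(\mathrm{BQ}_{b_n}(p))\le1$ for all nonrandom $b_n>0$. For all random $\hat b_n>0$, which may also depend on $F$ and $H$,*
$$\limsup\operatorname{eff}(\mathrm{BQ}_{\hat b_n}(p))\le2.$$

*Proof.* By (b), we may let $\epsilon_n\downarrow0$ so slowly that $\inf_{\lambda\ge\epsilon_n}\mathcal E(b)\ge k^{-1/4}$ with probability tending to one.

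For nonrandom bandwidths, pass to a subsequence on which $\lambda/\|Z(d)\|_2$ converges in $[0,\infty]$. Then $\mathcal E(b_n)/\|Z(d)\|_2$ either has a normal limit of variance one or tends to infinity in probability. Fatou's lemma gives the first bound.

The same two ranges of $\lambda$ show that $\inf_{b>0}\mathcal E(b)\ge Z(d)-o_p(k^{-1/2})$. Hence $|\mathcal E(\hat b_n)|\ge Z(d)_+-o_p(k^{-1/2})$. The positive part of a standard normal variable has second moment $1/2$, so Fatou's lemma gives the second bound. □

Thus, to first order, a bandwidth can correct an overestimate of $Q(p)$ but cannot correct an underestimate.

## 4 THE BEST KERNEL WITHOUT SPILL-OVER

In this section, we allow any nonrandom probability measure as the kernel. For complete data this gives all convex combinations of order statistics. For $|\gamma|<\alpha/2$, put
$$\beta=\alpha+2\gamma,\qquad a=\Big(\frac{\alpha+2\gamma}{\alpha+\gamma}\Big)^{1/\gamma},\qquad E_*=\tfrac12a^{\alpha+\gamma}.$$
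At $\gamma=0$ these are read as $a=e^{1/\alpha}$ and $E_*=e/2$. Let $\mu_*$ have distribution function $(x/a)^\beta$ on $[0,a]$.

**Theorem 5.** *Assume $g(t)=t^\theta$, (Q) and (L), with $|\gamma|<\alpha/2$. For every sequence of nonrandom probability measures $K_n$ on $[0,1]$,*
$$\limsup\operatorname{eff}(\mathrm{KQ})\le E_* .$$
*The efficiency tends to $E_*$ when $K_n$ is the law of $d'x$ with $x\sim\mu_*$, for a suitable $d'\sim d$ depending on $F$. For generalized Pareto lifetimes, including the exponential, one can take $d'=d$.*

*Proof.* Put $\sigma_t=s(t)k_t^{-1/2}$ and
$$R(x,y)=(xy)^{-\gamma}(x\vee y)^{-\alpha},\qquad \mathcal V(\mu)=\iint_{(0,\infty)^2}R\,d\mu\,d\mu .$$
By (1), $R$ is the limiting covariance of $s(dx)Z(dx)/v_n$. Consider a subsequence on which $1/\operatorname{eff}(\mathrm{KQ})$ has a finite limit $\omega$. We must show that $\omega\ge1/E_*$.

*Step 1: association.* Order the $V_i$ increasingly and put $V_{(n+1)}=1$. In this model, the ratios $W_i=V_{(i)}/V_{(i+1)}$ and the corresponding indicators $\Delta_{[i]}$ are all independent, and $W_i$ has the beta distribution with parameters $\alpha i$ and 1.

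Let $S_1=0$ and $S_j=\prod_{i\ge j}(1-1/i)^{\Delta_{[i]}}$ for $j\ge2$. For $t<1$,
$$D(t)=\prod_{i\ge J(t)}W_i,\qquad J(t)=\max\{j:S_j\le t\}.$$
Thus every $\hat q(t)$ is nondecreasing in each $W_i$ and each $\Delta_{[i]}$. Square-integrable nondecreasing functions of independent variables have nonnegative covariance (Esary *et al.*, 1967). Therefore, for every interval $I$,
$$\operatorname{Var}\int_I\hat q\,dK_n\le\operatorname{Var}(\mathrm{KQ})\le\{\omega+o(1)\}v_n^2.\tag{7}$$

*Step 2: mass near zero.* Let $I=[t/2,t]$ with $B\delta\le t\le d$, where $B$ is a large constant. Lemma 2 and (1) give
$$\operatorname{Var}\int_I\hat q\,dK_n\ge cK_n(I)^2\sigma_t^2.\tag{8}$$

We claim that (8) also holds for $I=[0,B\delta]$ and $t=\delta$. We have $J(B\delta)=O_p(1)$, because $D(B\delta)=O_p(\delta)$ and the number of $V_i$ below $z\delta$ has mean at most $z^\alpha$. Choose a fixed $m$ with $P\{J(B\delta)\le m\}\ge1/2$ for large $n$. On this event $D(u)=W_m\tilde D(u)$ for $u\in I$, where $\tilde D$ does not involve $W_m$ and $D(0)\le\tilde D(u)\le V_{(m+1)}$.

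With probability at least $1/4$, this event occurs and $c\delta\le\tilde D\le C\delta$ on $I$. Given all variables other than $W_m$, the integral then has derivative at least $cK_n(I)s(\delta)$ with respect to $W_m\in[1/2,1]$. Since $W_m$ has a fixed positive density there, taking the conditional variance proves the claim.

By (7), (8) and Potter's bounds, each of these intervals has mass at most $C(t/d)^{\alpha/2+\gamma-\epsilon}$. Choose $\kappa$ and $\epsilon$ with $\max(\gamma,0)<\kappa<\alpha/2+\gamma-\epsilon$. Let $\mu_n$ be the rescaled kernel in (4). Summing over dyadic intervals gives, for some $c>0$,
$$\limsup_n\int_{[0,z]}(x\vee\delta/d)^{-\kappa}\,d\mu_n\le Cz^c,\qquad 0<z<1.\tag{9}$$

*Step 3: passage to the limit.* Take a further subsequence on which $\mu_n$ converges weakly to $\mu$ on $[0,\infty]$. By (9), $\mu\{0\}=0$ and $\varphi$ is $\mu$-integrable near zero. For fixed $z>1$, (5) and (9) give
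$$\int\Phi_n\,d\mu_n\ge\int\Phi_n(x\wedge z)\,d\mu_n=\int\varphi(x\wedge z)\,d\mu+o_p(1).$$
The left side tends to zero in probability. Letting $z\to\infty$ gives $\int\varphi\,d\mu\le0$, where $\varphi(\infty)$ denotes the limit of $\varphi$.

Next apply (7) and Lemma 2 to $I=[d/z,dz]$, where $z$ and $1/z$ are not atoms of $\mu$. Letting $n\to\infty$ and then $z\to\infty$ gives $\omega\ge\mathcal V(\mu)$.

*Step 4: the extremal problem.* Direct integration gives $\int\varphi\,d\mu_*=0$ and $\int_0^zy^{-\gamma}d\mu_*=\min\{1,(z/a)^{\alpha+\gamma}\}$. Hence
$$\Psi(x):=\int R(x,y)\,\mu_*(dy)=\alpha x^{-\gamma}\int_x^\infty\min\{1,(z/a)^{\alpha+\gamma}\}\,z^{-\alpha-1}dz.$$
For $x\le a$ this becomes
$$\Psi(x)=1/E_*-(\alpha+\gamma)a^{-\alpha}\varphi(x).\tag{10}$$
In particular, $\mathcal V(\mu_*)=1/E_*$.

For $x>a$ we have $\Psi(x)=x^{-\alpha-\gamma}$, so $\Psi'(x)=-(\alpha+\gamma)x^{-\alpha}\varphi'(x)$. Thus (10) holds with "$\ge$" on $(0,\infty]$, where $\Psi(\infty)=0$. It follows that $\int\Psi\,d\mu\ge1/E_*$. Since $R$ is a covariance, the Cauchy–Schwarz inequality gives
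$$\mathcal V(\mu)\,\mathcal V(\mu_*)\ge\Big(\int\Psi\,d\mu\Big)^2\ge E_*^{-2}.$$
This proves $\omega\ge1/E_*$.

*Step 5: attainment.* By (3), $\int\varphi_d(cx)\,d\mu_*\to\varphi(c)$ for each $c>0$. Hence there is $d'\sim d$ with $\int q(d'x)\,d\mu_*=q(d)$. For generalized Pareto lifetimes $\varphi_d=\varphi$, so $d'=d$.

For $0<t<\delta$, Lemma 2 and (3), with the $\kappa$ of Step 2, give $\|\hat q(t)-q(t)\|_2\le Cs(\delta)(t/\delta)^{-\kappa}\le C\sigma_t$. Consequently, for all small $t>0$,
$$\|\hat q(t)-q(t)-s(t)Z(t)\|_2\le C\sigma_t\min(1,k_t^{-1/6}).$$
On $(0,a]$ we have $\sigma_{d'x}/\sigma_d\le Cx^{-\gamma-\alpha/2-\epsilon}$, which is $\mu_*$-integrable for small $\epsilon$. Minkowski's inequality and dominated convergence now give $1/\operatorname{eff}(\mathrm{KQ})\to\mathcal V(\mu_*)$. □

## 5 THE MINIMAX RATE OVER ALL ESTIMATORS

In this section, we place no restriction on the estimator. Let $\mathcal M$ consist of the pairs $(F,H)$ satisfying (C) for which $Q$ is twice continuously differentiable on $[0,1]$, with $A^{-1}\le Q'\le A$ and $|Q''|\le A$. Here $\gamma=-1$. Put $h=n^{-1/(3+\theta)}$, so that $k_h^{-1/2}=h$, and define
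$$e_n=\begin{cases}n^{-1/(1+\theta)},&\theta<1,\\ (n\log n)^{-1/2},&\theta=1,\\ n^{-2/(3+\theta)},&\theta>1,\end{cases}\qquad r_n(d)=\begin{cases}e_n+dh,&0\le d\le h,\\ d\,k_d^{-1/2},&h<d\le1/2.\end{cases}$$
The three cases at $d=0$ correspond to the familiar regimes of endpoint estimation; see Woodroofe (1972) and Hall (1982).

**Theorem 6.** *There are $c,C,n_0>0$, depending only on $\theta$ and $A$, such that for $n\ge n_0$ and $0\le d\le1/2$,*
$$c\,r_n(d)\le\inf_{\tilde Q}\sup_{\mathcal M}\|\tilde Q-Q(1-d)\|_2\le C\,r_n(d).$$
*If $\theta<1$ and $p=1-d<1$, the upper bound is attained by*
$$\mathrm{MQ}(p)=\int_0^1\hat Q_n(u)\,K_\beta\big(u;\,p/b,\,(1-p)/b\big)\,du,\qquad b=k_{d\vee h}^{-1/2}.$$

The weights of $\mathrm{MQ}$ are those of Harrell and Davis (1982), with a much larger bandwidth than their $1/(n+1)$.

*Proof.* On $\mathcal M$ we have $|\varphi_t(x)-(x-1)|\le A^2(x-1)^2$ for all $t\le1$. Lemma 2 therefore holds uniformly, with $t_0=1$, and
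$$\|\hat q(t)-q(t)\|_2\le Cn^{-1/2}(t\vee\delta)^{(1-\theta)/2},\qquad0\le t\le1.\tag{11}$$
For $d>h$, the PL quantile attains the upper bound.

For $d\le h$, take a probability measure $\nu$ on $[0,h]$ with mean $\bar\nu$, and put
$$\tilde Q=-\int\hat q\,d\nu-(d-\bar\nu)\,\frac{\hat q(2h)-\hat q(h)}{h}.\tag{12}$$
By (11), the difference quotient is within $Ch$ of $q'(0)$ in $L^2$. Taylor's formula gives
$$\|\tilde Q-Q(1-d)\|_2\le\Big\|\int(\hat q-q)\,d\nu\Big\|_2+Ch(d+\bar\nu).$$
For $\theta<1$ let $\nu$ be the point mass at $0$, and for $\theta>1$ the point mass at $h$. In both cases (11) gives the result.

For $\theta=1$, let $\nu$ have density proportional to $1/t$ on $[n^{-2/5},n^{-1/3}]$. By (1), the covariance of $s(t)Z(t)$ and $s(t')Z(t')$ is at most $Cn^{-1}e^{-|\log(t/t')|}$. Thus $\int sZ\,d\nu$ has variance $O\{1/(n\log n)\}$. The remainder in Lemma 2 is $O(n^{-1/2-1/30})$, and $h\bar\nu\le n^{-7/12}$. This completes the upper bound.

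For $\mathrm{MQ}$, let $\xi$ have the beta distribution with parameters $d/b$ and $(1-d)/b$, and put $z=(1-\theta)/2>0$. Since $E\xi=d$ and $\operatorname{Var}\xi\le db$, (11) gives
$$\|\mathrm{MQ}(p)-Q(p)\|_2\le C(db+\delta+n^{-1/2}E\xi^z).$$
If $d>h$, use $E\xi^z\le d^z$. If $d\le h$, then $b=h$ and
$$n^{-1/2}E\xi^z=n^{-1/2}\frac{\Gamma(d/h+z)\,\Gamma(1/h)}{\Gamma(d/h)\,\Gamma(1/h+z)}\le Cn^{-1/2}\frac dh\,h^z=Cdh.$$
In both cases the error is at most $Cr_n(d)$.

For the lower bound, take $g(t)=t^\theta$ and compare
$$Q_0(1-v)=1-v,\qquad Q_1(1-v)=1-v-\eta(v),$$
where $\eta\ge0$, $\eta(1)=0$, $|\eta'|\le1/2$ and $|\eta''|\le A$. Both pairs lie in $\mathcal M$. In each, $X=Q_j(1-V)$, where $V$ has density $f_V(v)=\alpha v^\theta$ and $\Delta$ is independent of $V$ with a fixed law. The squared Hellinger distance for one observation is
$$\mathcal H^2=\eta(0)^\alpha+\int_0^1\Big\{\sqrt{f_V(v+\eta)(1+\eta')}-\sqrt{f_V(v)}\Big\}^2dv.$$
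If $\eta(v)\le v\vee v_0$ for all $v$, then
$$\mathcal H^2\le Cv_0^\alpha+C\int_{v_0}^1v^\theta\{\eta'(v)^2+\eta(v)^2/v^2\}\,dv.\tag{13}$$
When $n\mathcal H^2$ is bounded, the two-point inequality (Tsybakov, 2009, Theorem 2.2) shows that every estimator has $L^2$ error at least a constant times $\eta(d)$ under one of the two laws.

Let $\chi$ be smooth with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. Put $w=d\vee h$. For small $c$, the functions
$$\eta_1(v)=c\,k_w^{-1/2}v\,\chi(v/w),\qquad \eta_2(v)=c\,e_n\,\chi(v/h)$$
are admissible, because $k_w^{-1/2}\le w$ and $e_n\le h^2$.

For $\eta_1$, (13) with $v_0=0$ gives $n\mathcal H^2\le C$. The resulting lower bound is of order $dh$ for $d\le h$ and $dk_d^{-1/2}$ for $d>h$. For $\eta_2$, (13) with $v_0=ce_n$ gives
$$n\mathcal H^2\le Cne_n^\alpha+Cne_n^2\int_{ce_n}^{2h}v^{\theta-2}dv,$$
which is bounded in each of the three cases. The resulting lower bound is of order $e_n$ for $d\le h$. □

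**Corollary 7.** *Let $(F,H)\in\mathcal M$, and let $p=1-d$ with $d/\delta\to\infty$ and $d/h\to0$. The efficiency of (12) tends to infinity. Moreover, there is a bandwidth $\hat b_n$, computed from the data, $p$ and $\theta$, such that $\operatorname{eff}(\mathrm{BQ}_{\hat b_n}(p))\to2$.*

*Proof.* Here $v_n\asymp dk^{-1/2}$, so $dh/v_n\asymp(d/h)^{\alpha/2}$. The ratio $e_n/v_n$ is of order $(\delta/d)^{(1-\theta)/2}$, $(\log n)^{-1/2}$ or $(d/h)^{(\theta-1)/2}$ in the three cases. Thus $r_n(d)=o(v_n)$, which proves the first claim.

Fix an enumeration of the positive rationals. With $\tilde Q$ as in (12), let $\hat b_n$ be the first one at which $|\mathrm{BQ}_b(p)-\tilde Q|$ is within $n^{-2}$ of its infimum over $b>0$. Then
$$|\mathrm{BQ}_{\hat b_n}(p)-Q(p)|\le s(d)\inf_b|\mathcal E(b)|+2|\tilde Q-Q(p)|+n^{-2}.$$
The last two terms are $o(v_n)$ in $L^2$.

By Theorem 3, $\mathcal E(d/k)=Z(d)+o_p(k^{-1/2})$ and $P\{\mathcal E(1)>0\}\to1$. Since $\mathcal E$ is continuous, the intermediate value theorem gives
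$$\inf_b|\mathcal E(b)|\le Z(d)_++o_p(k^{-1/2}).$$
Letting $b\to0$ also gives $\inf_b|\mathcal E(b)|\le A^2\max_\pm|D(d\pm)/d-1|$, where $D(d\pm)$ are the one-sided limits. Lemma 1(b) and the fourth moment bound for $Z(d)$ then show that $k\inf_b\mathcal E(b)^2$ is uniformly integrable. Hence the lower limit of the efficiency is at least 2, and Corollary 4 gives the reverse inequality. □

## 6 ILLUSTRATIVE EXAMPLES

We first take the design of Park (2006), in which $F$ and $H$ are both standard exponential. Thus $\gamma=0$ and $\theta=1$. If $d\to0$ and $nd^2\to\infty$, the beta kernel estimator has asymptotic efficiency at most 1 for every nonrandom bandwidth. The optimal kernel of Theorem 5 gives
$$\frac{2}{ed^2}\int_0^{\sqrt e\,d}t\,\hat Q_n(1-t)\,dt,$$
which has limiting efficiency $e/2\approx1.36$ and needs no bandwidth. Park's simulations at $p=0.90$ and $0.95$ have $nd^2\le0.5$, so our limits do not describe those entries.

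For complete exponential data, the optimal kernel averages the largest $end$ observations. The identity behind this, that the exponential tail mean at probability $ed$ equals the upper quantile at probability $d$, is familiar in risk measurement (Li and Wang, 2023). Theorem 5 shows that no nonrandom convex combination of order statistics is asymptotically better.

Finally, take complete data from $\mathcal M$ and $d=n^{-2/3}$. The asymptotic efficiency of $\mathrm{BQ}$ is at most 1 with a nonrandom bandwidth and exactly 2 with the best data-driven one. The efficiency of $\mathrm{MQ}$ with $b=n^{-1/3}$ is at least $cn^{1/3}$, and no estimator guarantees a larger order over $\mathcal M$.

## 7 CONCLUDING REMARKS

The absence of spill-over does not by itself make a kernel efficient near the boundary. Under the conditions of Theorem 3, a beta kernel centered at its mode moves the estimate inward before it averages out any noise. Bandwidth selection can therefore at most halve the mean square error, and larger gains require a different estimator.

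We have treated only the upper boundary, and Theorem 5 is proved only for proportional hazards censoring. The estimators of Section 5 use the value of $\theta$. Removing these restrictions and finding the exact constant in Theorem 6 remain open.

## REFERENCES

- Boos, D. D. (1984). Using extreme value theory to estimate large percentiles. *Technometrics*, **26**, 33–39.
- Chen, S. X. (1999). Beta kernel estimators for density functions. *Computational Statistics & Data Analysis*, **31**, 131–145.
- Csörgő, S. (1996). Universal Gaussian approximations under random censorship. *Annals of Statistics*, **24**, 2744–2778.
- de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer, New York.
- Einmahl, J. H. J., Fils-Villetard, A., and Guillou, A. (2008). Statistics of extremes under random censoring. *Bernoulli*, **14**, 207–227.
- Esary, J. D., Proschan, F., and Walkup, D. W. (1967). Association of random variables, with applications. *Annals of Mathematical Statistics*, **38**, 1466–1474.
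- Falk, M. (1984). Relative deficiency of kernel type estimators of quantiles. *Annals of Statistics*, **12**, 261–268.
- Ghorai, J. K. (1991). Estimation of a smooth quantile function under the proportional hazards model. *Annals of the Institute of Statistical Mathematics*, **43**, 747–760.
- Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. *Annals of Statistics*, **11**, 49–58.
- Hall, P. (1982). On estimating the endpoint of a distribution. *Annals of Statistics*, **10**, 556–568.
- Harrell, F. E. and Davis, C. E. (1982). A new distribution-free quantile estimator. *Biometrika*, **69**, 635–640.
- Jacobsen, N. and Neumeyer, N. (2026). Local polynomial estimation of quantile density functions. arXiv:2607.16016.
- Koziol, J. A. and Green, S. B. (1976). A Cramér–von Mises statistic for randomly censored data. *Biometrika*, **63**, 465–474.
- Li, H. and Wang, R. (2023). PELVE: Probability equivalent level of VaR and ES. *Journal of Econometrics*, **234**, 353–370.
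- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, **30**, 307–358.
- Padgett, W. J. (1986). A kernel-type estimator of a quantile function from right-censored data. *Journal of the American Statistical Association*, **81**, 215–222.
- Park, C. (2006). Smooth nonparametric estimation of a quantile function under right censoring using beta kernels. Manuscript.
- Sheather, S. J. and Marron, J. S. (1990). Kernel quantile estimators. *Journal of the American Statistical Association*, **85**, 410–416.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
- Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *Journal of the American Statistical Association*, **73**, 812–815.
- Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Annals of Mathematical Statistics*, **43**, 113–122.
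- Xiang, X. (1995). Deficiency of the sample quantile estimator with respect to kernel quantile estimators for censored data. *Annals of Statistics*, **23**, 836–854.
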